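# The exponent in the $\ell_1$ Johnson–Lindenstrauss lemma is optimal up to dimension $n^{4/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every $n$-point Euclidean set embeds in $\ell_1^k$ with relative error $\varepsilon$ for $k=O(\varepsilon^{-2}\log n)$. For a Euclidean target the corresponding bound becomes pointless at $\varepsilon\approx n^{-1/2}$, since dimension $n-1$ always suffices. We show that there is no such saturation for $\ell_1$: for every fixed $\beta\in(0,\frac23]$ and $\varepsilon=n^{-\beta}$, the dimension needed in the worst case is $n^{2\beta+o(1)}$. More generally, for every $\eta>0$ we prove a lower bound of order $\min(\varepsilon^{-2},n\varepsilon^{-1/2},n^{3/2})^{1-\eta}$. It holds for arbitrary maps, which may be nonlinear and may depend on the point set. The point sets are explicit and lie in a space whose dimension depends only on $\eta$.

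# 1 Introduction

Let $X$ be a finite set in a Euclidean space with norm $\|\cdot\|$. We call $f\colon X\to\mathbf R^k$ an *$\varepsilon$-embedding into $\ell_1^k$* if

$$(1-\varepsilon)\|x-y\|\le\|f(x)-f(y)\|_1\le(1+\varepsilon)\|x-y\|\qquad\text{for all }x,y\in X.$$

Let $K(n,\varepsilon)$ be the least $k$ such that every Euclidean set of at most $n$ points has such an embedding. The Johnson–Lindenstrauss lemma [10] has the following version for this target; see Matoušek [13, Section 5].

**Theorem 1.1** *For $n\ge2$ and $\varepsilon\in(0,\frac12)$ we have $K(n,\varepsilon)=O(\varepsilon^{-2}\log n)$.*

The embedding is given by a Gaussian matrix. If the differences of the points are well-spread, sparse matrices with a comparable number of rows also work [13, Theorem 5.1]. We ask how much the dimension can be reduced when all maps are allowed.

For Euclidean targets the answer is known. The optimal dimension has order $\min(n,\varepsilon^{-2}\log(2+\varepsilon^2n))$. The lower bound is due to Larsen and Nelson [11] and to Alon and Klartag [1], and the upper bound was recently completed by Jain [9]. In particular, the dimension stops growing when $\varepsilon$ reaches $n^{-1/2}$. The lower bounds count configurations, and one cannot expect counting to go much past $k=n$ for any target norm: the image has $nk$ coordinates, while there are fewer than $n^2/2$ distances.

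For the target $\ell_1$, the general bound independent of $\varepsilon$ is $\binom n2$. Ball [3] showed that quadratic dimension can be necessary for isometric embeddings. Strong lower bounds for approximate embeddings were proved by Brinkman and Charikar [5] and by Andoni, Charikar, Neiman, and Nguyen [2]. All of these examples are non-Euclidean.

On the Euclidean side, Bourgain, Lindenstrauss, and Milman [4] proved that a *linear* $\varepsilon$-embedding of the *whole* of $\mathbf R^d$ into $\ell_1^k$ needs $k\ge c_d\,\varepsilon^{-2(d-1)/(d+2)}$. This leaves open whether a nonlinear map on $n$ points can use its $nk$ free parameters to remove the errors once $k$ is somewhat larger than $n$.

**This paper.** We show that it cannot.

**Theorem 1.2** *For every $\eta>0$ there are $c>0$ and an integer $d$ with the following property. For all $n\ge2$ and $\varepsilon\in(0,\frac12)$ there is a set of at most $n$ points in $\mathbf R^{d+2}$ such that every $\varepsilon$-embedding of it into $\ell_1^k$ satisfies*

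$$k\ge c\,\min\big(\varepsilon^{-2},\ n\varepsilon^{-1/2},\ n^{3/2}\big)^{1-\eta}.$$

The first term is the smallest for $\varepsilon\ge n^{-2/3}$. Thus $\varepsilon^{-3/2}$ points already force dimension almost $\varepsilon^{-2}$, and together with Theorem 1.1 we get:

**Corollary 1.3** *For fixed $\beta\in(0,\frac23]$ we have $K(n,n^{-\beta})=n^{2\beta+o(1)}$. In particular, for fixed $\beta>0$ the bound $K(n,n^{-\beta})\le n^{1+o(1)}$ holds if and only if $\beta\le\frac12$.*

These statements concern exponents. They do not decide the logarithmic factor in Theorem 1.1, and we do not claim that Theorem 1.2 is tight for $\varepsilon<n^{-2/3}$.

The proof has two parts. In Section 3 we decompose the embedding into cuts and use collinear triples to show that the cuts are close to half-spaces. This principle comes from Cheeger and Kleiner [6] and Lee and Raghavendra [12], and a quantitative form of it from Cheeger, Kleiner, and Naor [7]. We need a version with error about $\sqrt\varepsilon$ that costs almost no additional points.

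In Sections 4 and 5 we show that the half-spaces must have many directions. As in [4], the reason is that a positive measure with small support has large Fourier coefficients. We read these coefficients off the distances between a fine grid and a coarse grid.

We end this section with standard facts about cuts; see [8]. Let $f$ be an $\varepsilon$-embedding of $X$ into $\ell_1^k$, with $0\in X$ and $f(0)=0$. Integrating over the level sets $\{f_i>t\}$ and $\{f_i<-t\}$, $t>0$, we get

$$\rho(x,y):=\|f(x)-f(y)\|_1=\sum_S w_S\,|1_S(x)-1_S(y)|.$$

The sets $S\subseteq X\setminus\{0\}$ are the *cuts*, and $w_S>0$ are their *weights*. The weight of a family of cuts is the sum of their weights. A cut is *regular* on a collinear set of points if $1_S$ changes value at most once along the line.

(C0) The cuts are covered by $2k$ chains under inclusion.

(C1) The cuts that are irregular on a given collinear set of diameter $\ell$ have weight at most $\varepsilon\ell$.

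(C2) If complex numbers $\alpha_i,\beta_j$ satisfy $\sum\alpha_i=\sum\beta_j=0$, then

$$\sum_Sw_S\Big(\sum_i\alpha_i1_S(x_i)\Big)\overline{\Big(\sum_j\beta_j1_S(y_j)\Big)}=-\frac12\sum_{i,j}\alpha_i\bar\beta_j\,\rho(x_i,y_j).$$

For (C1), sum $\rho$ over consecutive points and subtract $\rho$ of the two endpoints. The result is at most $2\varepsilon\ell$. A regular cut contributes $0$ to it, and an irregular one at least $2w_S$. For (C2), expand $|1_S(x)-1_S(y)|=(1_S(x)-1_S(y))^2$.

# 2 The point set

We derive Theorem 1.2 from the following statement.

**Proposition 2.1** *Let $d$ be a positive even integer, let $m$ be a power of $4$ that is sufficiently large in terms of $d$, and let $N=m^d$. Let $L$ be a power of $2$ with $m^{22}\le L\le\sqrt N$, and let*

$$\varepsilon\le\min\big(L^{-2},(NL)^{-1/2}\big).$$

*Then there is a set $X\subset\mathbf R^{d+2}$ of at most $m^7N$ points such that every $\varepsilon$-embedding of $X$ into $\ell_1^k$ has $k\ge NL/m^{30}$.*

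**Proof of Theorem 1.2.** Choose an even $d\ge\max(108,41/\eta)$. Let $\kappa$ be the minimum in the theorem. We may assume that $\kappa$ is large, since otherwise two points suffice with a small $c$.

Put $\lambda=\min(\varepsilon^{-1/2},\kappa^{1/3})$. Then $\kappa^{1/4}\le\lambda\le\kappa^{1/3}$ and $\kappa/\lambda\le n$. Let $m$ be the largest power of $4$ with $m^{d+7}\le\kappa/\lambda$, and let $L$ be the largest power of $2$ not exceeding $\lambda/m^4$.

Then $m$ is large, $m^7N\le n$, and $N\ge c_d\kappa/(\lambda m^7)\ge c_d\lambda^2/m^7\ge L^2$. From $\lambda\ge m^{d/4}\ge m^{27}$ we get $L\ge m^{22}$. We also have $\varepsilon\le\lambda^{-2}\le L^{-2}$ and $NL\le\kappa\le\varepsilon^{-2}$. So the proposition applies, and it gives $k\ge c\kappa/m^{41}\ge c\kappa^{1-41/d}$. $\square$

From now on the parameters are as in Proposition 2.1. Constants in $O(\cdot)$ may depend on $d$, and $o(1)$ refers to $m\to\infty$. We write $F\lesssim G$ for $F\le C(\log m)^CG$, with $C$ depending only on $d$. Note that $\log L\lesssim1$.

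**Two grids.** Let $e_0,\dots,e_{d+1}$ be the standard basis of $\mathbf R^{d+2}$, and identify $\mathbf R^d$ with the span of $e_1,\dots,e_d$. Let $P=\{p\in\mathbf Z^d:\|p\|_\infty<m\}$, and put

$$y_0=e_0+e_{d+1},\qquad a_p=y_0+m^{-4}p,\qquad b_p=y_0+m^{-3}p\qquad(p\in P).$$

Let $A=\{a_p\}$, $B=\{b_p\}$, and $Y=A\cup B$. We have $A\cap B=\{y_0\}$, and distinct points of $Y$ have distance at least $m^{-4}$.

Let $T=\{0,\pm\frac12,\pm\frac14,\dots,\pm\frac1L\}$. The *neighbors* of $y\in Y$ are the vectors $y+te_j$ with $t\in T$ and $0\le j\le d+1$. They include $y$ itself, and their $\ell_1$ norms are at most $3$. We set

$$Q=m^6,\qquad I=\{i/Q:\ i\in\mathbf Z,\ Q\le i\le2Q\},$$

$$X_1=\{z/s:\ z\text{ is a neighbor of a point of }Y,\ s\in I\}.$$

**Auxiliary lines.** We split every vector into two *halves*, $z=z'+z''$. The half $z'$ keeps the coordinates $0,\dots,d/2$, and $z''$ keeps the others. The two halves of a neighbor are nonzero, and hence linearly independent.

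The *pieces* of a vector $v$ are the nonzero vectors among $v_je_j$ and $\sum_{i\le j}v_ie_i$, $0\le j\le d+1$. Let $W$ consist of $e_0,\dots,e_{d+1}$ and of all pieces of all halves of neighbors. A half involves only $d/2$ of the grid coordinates, and so $|W|\lesssim\sqrt N$. We can therefore afford about $L$ points on each line spanned by a vector of $W$.

Let $J$ be the set of all nonzero numbers $ih/L+s$, where $h\in\{1,2,4,\dots,L\}$, $i$ is an integer with $|i|\le20L$, and $s\in I\cup\{0\}$. We define

$$X_2=\{0\}\cup\{v/s:\ v\in W,\ s\in J\},\qquad X=X_1\cup X_2.$$

Then $|X|\lesssim NQ+\sqrt N\,LQ\le 2m^6N$, and so $|X|\le m^7N$. All elements of $J$ are multiples of $1/L$, and thus the points of $X_2$ have norm at most $3L$.

For the rest of the paper we fix an $\varepsilon$-embedding of $X$ into $\ell_1^k$, together with its cuts.

# 3 Cuts are nearly half-spaces

Let $v\in W$. We say that $S$ is *regular along $v$* if it is regular on $X_2\cap\mathbf Rv$. By (C1), this fails for cuts of weight $O(\varepsilon L)=O(1/L)$.

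If $S$ is regular along $v$, then, since $0\notin S$, there is a linear function $g=g_S$ on the line $\mathbf Rv$ such that

$$x\in S\iff g(x)\ge1\qquad\text{for }x\in X_2\cap\mathbf Rv.$$

To be definite, we take $g=0$ if $S$ contains none of these points. Otherwise we let $g=1$ at the one among them that lies in $S$ and is nearest to $0$. The functions $g$ on different lines are so far unrelated.

We call $S$ *proper* if it is regular along every $e_j$ and $|g(e_j)|\le L$ for all $j$. In this case we put $\gamma=\gamma_S=(g(e_0),\dots,g(e_{d+1}))$, and we define the *height* $h$ of $S$ as the least power of $2$ with $h\ge\max(1,\|\gamma\|_\infty)$. For improper cuts we put $\gamma=0$.

Let $r\in[\frac14,L]$ be a power of $2$. A cut with $|g(e_j)|\ge r$ separates $0$ from one of the points $\pm e_j/r$. Hence the improper cuts have weight $O(1/L)$, and

$$\text{the cuts with }\|\gamma\|_\infty\ge r\text{ have weight }O(1/r).\tag{1}$$

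We compare $S$ with the half-space $\{x:\langle\gamma,x\rangle\ge1\}$, slightly smoothed. Let $\theta(t)$ equal $0$ for $t\le-1/L$ and $1$ for $t\ge1/L$, and let it be linear in between. For $y\in Y$ and $s\in I$, we say that $S$ is *wrong at $(y,s)$* if

$$1_S(y/s)\ne\theta(\langle\gamma,y\rangle-s).$$

**Proposition 3.1** *For every $s\in I$, the weight of the cuts that are wrong at $(y,s)$, averaged over $y\in A$, is $\lesssim m^2/L$. The same holds for $B$.*

The collinear triples that we need are all of the following kind.

**Lemma 3.2** *Let $u,v$ be linearly independent, and let $s$, $t$, and $s+t$ be nonzero. Give the points $u/s$, $v/t$, $(u+v)/(s+t)$ the coefficients $s$, $t$, $-s-t$. The three points are collinear. A set that contains exactly those with positive coefficients, or exactly those with negative coefficients, is irregular on them.*

**Proof.** The coefficients form an affine dependence of the points. So the point whose coefficient differs in sign from the other two lies between the other two points. $\square$

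First we show that $g$ is nearly linear on the halves.

**Lemma 3.3** *Let $v$ be a half of a neighbor, and let $10d/L\le\tau\le1$. The proper cuts that are regular along all pieces of $v$ and satisfy $|g(v)-\langle\gamma,v\rangle|>\tau h$ have weight $\lesssim(L\tau)^{-2}$.*

**Proof.** We build $v$ by adding its nonzero coordinates one at a time. Since $g(v_je_j)=\gamma_jv_j$, for a cut as in the lemma there is a first step, from a partial sum $u$ to $u+\tilde u$ with $\tilde u=v_je_j$, in which

$$|g(u)+g(\tilde u)-g(u+\tilde u)|>\mu:=\tau h/d.$$

At this step $|g(u)|\le4h$ and $|g(\tilde u)|\le2h$. It suffices to bound the weight for one step and one value of $h$.

Suppose that $g(u)+g(\tilde u)>g(u+\tilde u)+\mu$. Choose multiples $s,t$ of $h/L$ with

$$g(u)-\tfrac\mu2<s<g(u),\qquad g(\tilde u)-\tfrac\mu2<t<g(\tilde u),\qquad s,\ t,\ s+t\ne0.$$

There are at least $(\frac{\tau L}{2d}-3)^2\ge(\frac{\tau L}{5d})^2$ choices, and each of them satisfies $g(u+\tilde u)<s+t$. So, of the three points $u/s$, $\tilde u/t$, $(u+\tilde u)/(s+t)$ of $X_2$, the cut contains exactly those with positive coefficients. By Lemma 3.2 it is irregular on this triple. If instead $g(u)+g(\tilde u)<g(u+\tilde u)-\mu$, we choose $s,t$ just above $g(u),g(\tilde u)$, and the cut contains exactly the points with negative coefficients.

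The triple has diameter $O(1/|s|+1/|t|+1/|s+t|)$. The sum of these diameters over all multiples $s,t$ of $h/L$ in $[-5h,5h]$ with $s,t,s+t\ne0$ is $O(L^2\log L)$. By (C1), the weight in question times $(\tau L/5d)^2$ is $O(\varepsilon L^2\log L)\lesssim1$. $\square$

Let $\tau_0$ be the least power of $2$ with $\tau_0\ge10d/L$. Let $y\in Y$, and let $S$ be proper and regular along all pieces of $z'$ for all neighbors $z$ of $y$. We define $\tau'=\tau'_S(y)$ as the least power of $2$ such that $\tau'\ge\tau_0$ and

$$|g(z')-\langle\gamma,z'\rangle|\le\tau'h\qquad\text{for all neighbors }z\text{ of }y.$$

We define $\tau''$ in the same way from the halves $z''$. It will be important that $\tau'$, including whether it is defined, depends on $y$ only through $y'$, and $\tau''$ only through $y''$. By Lemma 3.3, for $\tau_0\le\tau\le1$,

$$\text{the cuts with }\tau'>\tau\text{ or }\tau''>\tau\text{ have weight }\lesssim(L\tau)^{-2}.\tag{2}$$

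For $s\in I$, we call $S$ *good at $(y,s)$* if the following hold.

(a) Both $\tau'$ and $\tau''$ are defined and at most $\frac1{64}$.

(b) $S$ is regular on the triple $z'/r$, $z''/(s-r)$, $z/s$ for every neighbor $z$ of $y$ and every $r\notin\{0,s\}$ of the form $i2^j/L$, where $i,j$ are integers, $|i|\le5L$, and $1\le2^j\le L$.

(c) For every $j$, the cut $S$ is regular on $\{(y+te_j)/s:t\in T\}$.

The diameters of the sets in (b) and (c) add up to $\lesssim L$. So (C1) and (2) show that

$$\text{the cuts that are not good at }(y,s)\text{ have weight }\lesssim1/L.\tag{3}$$

**Lemma 3.4** *Let $S$ be good at $(y,s)$, let $\tau=\max(\tau',\tau'')$, and let $z$ be a neighbor of $y$. If $\langle\gamma,z\rangle>s+3\tau h$, then $z/s\in S$. If $\langle\gamma,z\rangle<s-3\tau h$, then $z/s\notin S$.*

**Proof.** In the first case $g(z')+g(z'')>s+\tau h\ge s+10h/L$. Among the three largest multiples of $h/L$ strictly below $g(z')$, choose $r\notin\{0,s\}$. Then $|r|\le5h$, $g(z')>r$, and $g(z'')>s-r$. If $z/s\notin S$, then Lemma 3.2 contradicts (b). The second case is symmetric. $\square$

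Thus a good cut can be wrong only near its hyperplane. The danger is that the cuts with large $\tau'$ might be exactly those whose hyperplanes pass near many grid points. We exclude this by fixing $y'$ and computing a second moment over $y''$.

**Proof of Proposition 3.1.** By (3), we need only count cuts that are both good and wrong at $(y,s)$. With $\tau=\max(\tau',\tau'')$, Lemma 3.4 shows that such a cut satisfies

$$|\langle\gamma,y\rangle-s|\le3\tau h.\tag{4}$$

It also satisfies $\|\gamma\|_\infty\ge h/4$. For $h\ge2$ this follows from the definition of $h$, and for $h=1$ from (4) and $\|y\|_1\le3$.

So we restrict attention to proper cuts with $\|\gamma\|_\infty\ge h/4$. They have weight $O(1)$ by (1). To each of them we assign a vector $q\in\{\pm e_0,\dots,\pm e_{d+1}\}$ with $\langle\gamma,q\rangle\ge h/4$. For positive $t\in T$ we put

$$\Delta_t(y)=1_S\big((y+tq)/s\big)-1_S\big((y-tq)/s\big).$$

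If $S$ is good at $(y,s)$, then the following two statements hold.

(i) *If (4) holds and $t\ge32\tau$, then $\Delta_t(y)=1$.* This follows from Lemma 3.4, since $t\langle\gamma,q\rangle\ge8\tau h$.

(ii) *We always have $\Delta_t(y)\ge0$.* Indeed, if $\Delta_t(y)=-1$, then Lemma 3.4 gives $\langle\gamma,y+tq\rangle\le s+3\tau h$ and $\langle\gamma,y-tq\rangle\ge s-3\tau h$. These imply (4), and so $\Delta_{1/2}(y)=1$ by (i). Together with $\Delta_t(y)=-1$ this contradicts (c).

By symmetry it suffices to treat the case $\tau'\ge\tau''$. In a uniformly random point $y$ of the grid, the halves $y'$ and $y''$ are independent. We fix $y'$, the vector $q$, and a power of two $\tau\in[\tau_0,\frac1{64}]$, and we set $t=32\tau$.

Let $\mathcal C$ be the family of cuts with assigned vector $q$ and with $\tau'=\tau$. It does not depend on $y''$. Its weight is $\lesssim(L\tau)^{-2}$, by (2) if $\tau>\tau_0$, and by the bound $O(1)$ if $\tau=\tau_0$. For $S\in\mathcal C$ and every $y''$, statements (i) and (ii) give

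$$\mathbf 1\big[S\text{ is good and wrong, and }\tau''\le\tau\big]\le\Delta_t(y)+\mathbf 1\big[S\text{ is not good}\big].\tag{5}$$

For every cut $S$, let $Z_S$ be the average of $\Delta_t(y)$ over $y''$, formed with our fixed $q$. By (C2), the sum $\sum_Sw_SZ_S^2$ is the average of

$$\frac1{2s}\big(\|v+2tq\|+\|v-2tq\|-2\|v\|\big)+O(\varepsilon),$$

where $v$ is the difference of two independent copies of $y''$. For $v\ne0$ the expression in parentheses is at most $4t^2/\|v\|\le4m^4t^2$. For $v=0$ it equals $4t$, and this case has probability at most $N^{-1/2}\le1/L\le t$. Since $\varepsilon\le t^2$, we get $\sum_Sw_SZ_S^2=O(m^4\tau^2)$. The Cauchy–Schwarz inequality now yields

$$\sum_{S\in\mathcal C}w_SZ_S\lesssim\frac1{L\tau}\cdot m^2\tau=\frac{m^2}L.$$

The last term of (5) is handled by (3). Summing over the $O(\log L)$ choices of $q$ and $\tau$, and averaging over $y'$, we obtain the proposition. $\square$

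# 4 Oscillating test functions

We now attach to each cut two vectors that reveal the direction of its half-space.

Fix a smooth function $\psi\colon\mathbf R\to[0,1]$ with support in $(1,2)$ and with $\psi=1$ on $[\frac54,\frac74]$. Put

$$\omega=m^5,\qquad\varphi(t)=\psi(t)e^{2\pi i\omega t},\qquad\alpha_s=\varphi(s)-\varphi(s-1/Q)\quad(s\in I).$$

Then $\sum_s\alpha_s=0$ and $\sum_s|\alpha_s|=O(m^5)$. For $y\in Y$ we define

$$u_S(y)=\sum_{s\in I}\alpha_s1_S(y/s),\qquad\tilde u_S(y)=\tilde\varphi(\langle\gamma_S,y\rangle),\quad\text{where }\ \tilde\varphi(t)=\sum_{s\in I}\alpha_s\theta(t-s).$$

Thus $\tilde u_S$ is what $u_S$ would be if $S$ were never wrong. The next lemma says that the values of $u_S$ at different points are almost uncorrelated.

**Lemma 4.1** *For $y,z\in Y$ let $G(y,z)=\sum_Sw_Su_S(y)\overline{u_S(z)}$. Then $G(y,y)=O(m^{10})$, and $|G(y,z)|=O(m^{10}\varepsilon+1/N)$ for $y\ne z$.*

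**Proof.** By (C2),

$$G(y,z)=-\frac12\sum_{s,t\in I}\alpha_s\bar\alpha_t\,\|y/s-z/t\|+O(m^{10}\varepsilon),$$

and the first bound follows.

Let $y\ne z$, fix $t\in I$, and put $R(s)=\|y/s-z/t\|$. Both $y$ and $z$ have $0$th coordinate $1$, and $\|y-z\|\ge m^{-4}$. Hence $z/t$ has distance at least $m^{-4}/6$ from the line $\mathbf Ry$. For fixed $r$, the $r$th derivative of $R$ on $[\frac12,3]$ is therefore $O(m^{4r})$. We have

$$\sum_{s\in I}\alpha_sR(s)=\sum_{s\in\mathbf Z/Q}e^{2\pi i\omega s}H(s),\qquad H(s)=\psi(s)\big(R(s)-R(s+1/Q)\big),$$

where $\mathbf Z/Q$ denotes the integer multiples of $1/Q$ and $H=0$ outside $(1,2)$.

The $r$th differences of $H$ with step $1/Q$ are $O(m^{4r+4}Q^{-r-1})$, and $O(Q)$ of them are nonzero. Each summation by parts costs a factor $|1-e^{2\pi i\omega/Q}|^{-1}\le m$. After $r$ summations by parts, the sum is seen to be $O(m^{5r+4}Q^{-r})=O(m^{4-r})$. We take $r=d+9$, multiply by $|\alpha_t|$, and sum over $t$. $\square$

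For a function $\chi(t)=\int e^{2\pi ivt}\,d\nu(v)$, with $\nu$ a finite complex measure, let $\|\chi\|_*$ be the total variation of $\nu$. Since $\hat\varphi(v)=\hat\psi(v-\omega)$, we have $\|\varphi\|_*=O(1)$.

**Lemma 4.2** *We have $\|\tilde\varphi-\varphi\|_*\lesssim1/m$.*

**Proof.** The value $\tilde\varphi(t)$ is the average, over $[t-\frac1L,t+\frac1L]$, of the step function

$$t\mapsto\varphi\big(\lfloor Qt\rfloor/Q\big)=\int\hat\varphi(v)\,e^{2\pi ivt}\,e^{-2\pi iv\{Qt\}/Q}\,dv,$$

where $\{\cdot\}$ is the fractional part. The periodic function $x\mapsto e^{-2\pi iv\{x\}/Q}-1$ has maximum modulus and variation over a period $O(|v|/Q)$. So its Fourier coefficients satisfy $|c_j(v)|=O\big(|v|/(Q(1+|j|))\big)$.

The averaging multiplies an exponential of frequency $\xi$ by a factor $\sigma(\xi)$ with $|\sigma(\xi)|\le\min(1,L/|\xi|)$ and $|\sigma(\xi)-1|=O(|\xi|/L)$. Hence

$$\|\tilde\varphi-\varphi\|_*\le\int|\hat\varphi(v)|\Big(|\sigma(v)-1|+\sum_{j\in\mathbf Z}|c_j(v)|\,|\sigma(v+jQ)|\Big)dv.$$

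By the rearrangement inequality, $\sum_j(1+|j|)^{-1}\min(1,L/|v+jQ|)=O(\log L)$ uniformly in $v$. As $\int|v\hat\varphi(v)|\,dv=O(\omega)$, the integral is $O(\omega/L+(\omega/Q)\log L)\lesssim1/m$. $\square$

Next, we take a discrete Fourier transform with Fejér weights. For $u\in\mathbf C^P$ and $\xi\in\mathbf Z_m^d$ let

$$(\Phi u)(\xi)=\sum_{p\in P}\lambda_p\,u_p\,e^{-2\pi i\langle\xi,p\rangle/m},\qquad\lambda_p=\frac1N\prod_{j=1}^d\Big(1-\frac{|p_j|}m\Big).$$

The $\lambda_p$ sum to $1/N$ on each residue class modulo $m$. So Parseval's identity and the Cauchy–Schwarz inequality give

$$\|\Phi u\|^2\le\|u\|^2/N.\tag{6}$$

For $x\in\mathbf R^d$, the map $\Phi$ sends $(e^{2\pi i\langle x,p\rangle})_{p\in P}$ to the vector

$$F_x(\xi)=\prod_{j=1}^dF(x_j-\xi_j/m),\qquad F(t)=\Big(\frac{\sin\pi mt}{m\sin\pi t}\Big)^2.$$

We use three properties of these vectors.

- The entries of $F_x$ are nonnegative and sum to $N\lambda_0=1$.
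- If $\xi$ is obtained by rounding $mx$ to a nearest integer vector, then $F_x(\xi)\ge(4/\pi^2)^d\ge3^{-d}$.
- We have $\|F_x-F_{\tilde x}\|_1=O(m^2\|x-\tilde x\|_\infty)$, because $|F'|\le2\pi m$ and $F_x$ is a tensor product of $d$ probability vectors of length $m$.

Let $U_S=\Phi\big((u_S(a_p))_p\big)$ and $V_S=\Phi\big((u_S(b_p))_p\big)$. Define $\tilde U_S$ and $\tilde V_S$ in the same way from $\tilde u_S$. We write $\bar\gamma=(\gamma_1,\dots,\gamma_d)$.

**Lemma 4.3**

(i) *We have $\delta^2:=\sum_Sw_S\big(\|U_S-\tilde U_S\|^2+\|V_S-\tilde V_S\|^2\big)\lesssim m^{12}/L$.*

(ii) *For every cut, $\|\tilde U_S\|_1$ and $\|\tilde V_S\|_1$ are $O(1)$. Both vectors vanish outside a family of cuts of weight $O(1)$.*

(iii) *If $\|\gamma\|_\infty\le\sqrt m$, then, up to errors of $\ell_1$ norm $O(m^{-1/2})$,*

$$\tilde U_S=\varphi(\langle\gamma,y_0\rangle)\,F_{m\bar\gamma},\qquad\tilde V_S=\varphi(\langle\gamma,y_0\rangle)\,F_{m^2\bar\gamma}.$$

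**Proof.** By the Cauchy–Schwarz inequality,

$$|u_S(y)-\tilde u_S(y)|^2\le O(m^5)\sum_{s\in I}|\alpha_s|\cdot\mathbf 1[S\text{ is wrong at }(y,s)].$$

Part (i) follows from Proposition 3.1, from (6), and from $|P|\le2^dN$.

For real $v$, the map $\Phi$ sends $(e^{2\pi iv\langle\gamma,a_p\rangle})_p$ to $e^{2\pi iv\langle\gamma,y_0\rangle}F_{vm^{-4}\bar\gamma}$, which has $\ell_1$ norm $1$. The same holds for $b_p$, with $m^{-3}$ in place of $m^{-4}$. Hence both norms in (ii) are at most $\|\tilde\varphi\|_*=O(1)$. If $\|\gamma\|_\infty<\frac14$, then $\langle\gamma,y\rangle\le\frac34$ on $Y$ and $\tilde u_S=0$. So (1) finishes the proof of (ii).

For (iii), we first replace $\tilde\varphi$ by $\varphi$, using Lemma 4.2. Then $\tilde V_S$ becomes

$$\int\hat\psi(v-\omega)\,e^{2\pi iv\langle\gamma,y_0\rangle}\,F_{vm^{-3}\bar\gamma}\,dv.$$

Replacing $v$ by $\omega$ in the subscript of $F$ changes that vector by $O(m^2\cdot|v-\omega|\,m^{-3}\sqrt m)$ in $\ell_1$ norm. This integrates to $O(m^{-1/2})$. For $\tilde U_S$ the change is smaller. $\square$

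# 5 Counting directions

The two formulas in Lemma 4.3(iii) carry the same phase, so the products $\tilde U_S(\xi)\overline{\tilde V_S(\zeta)}$ are essentially nonnegative. If there are few chains, a constant amount of their mass sits on few pairs $(\xi,\zeta)$. We show that this is incompatible with Lemma 4.1.

Call a cut *central* if $\|\gamma\|_\infty\le\sqrt m$ and $\langle\gamma,y_0\rangle\in[\frac54,\frac74]$. A central cut is proper, and it has $|\varphi(\langle\gamma,y_0\rangle)|=1$.

**Lemma 5.1** *The central cuts have weight at least $\frac1{10}$.*

**Proof.** Let $s_1=\frac{11}8$ and $s_2=\frac{13}8$. The cuts separating $y_0/s_1$ from $y_0/s_2$ have weight at least $(1-\varepsilon)\sqrt2\cdot\frac{16}{143}>0.15$. We discard those that fail to be good at $(y_0,s_1)$ or at $(y_0,s_2)$, those with $\|\gamma\|_\infty>\sqrt m$, and those with $\tau=\max(\tau',\tau'')>1/m$. By (1), (2), and (3), we lose weight $o(1)$.

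Each remaining cut has $3\tau h\le3/\sqrt m<\frac18$. If it were not central, Lemma 3.4 would put both points on the same side of it. $\square$

**Proof of Proposition 2.1.** Suppose that $k<NL/m^{30}$. The *label* of a central cut is the pair $(\xi,\zeta)\in\mathbf Z_m^d\times\mathbf Z_m^d$ obtained by rounding the coordinates of $m^2\bar\gamma$ and $m^3\bar\gamma$ to the nearest integers (ties upward) and reducing modulo $m$.

If $S\subseteq S'$ are proper cuts, then each coordinate of $\gamma_S$ lies between $0$ and the corresponding coordinate of $\gamma_{S'}$. So along the central cuts of one chain, each of the $2d$ rounded numbers is monotone, and it takes $O(m^{7/2})$ values. A chain thus produces at most $m^4$ labels.

We regard the labels as the edges of a bipartite graph on two copies of $\mathbf Z_m^d$. By (C0), the number $E$ of edges satisfies

$$E\le2km^4\le2NL/m^{26}.$$

*Removing vertices of large degree.* Put $D=L/m^{14}$, and call a vertex *heavy* if its degree exceeds $D$. Let $H$ be the set of heavy vertices $\xi$ on the first side. Then $|H|\le E/D\le2N/m^{12}$.

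We have $\sum_Sw_SU_SU_S^*=\Phi G_A\Phi^*$, where $G_A=(G(a_p,a_{p'}))_{p,p'\in P}$. We split $G_A$ into its diagonal and off-diagonal parts. By Lemma 4.1 and (6), the first part contributes a matrix of operator norm $O(m^{10}/N)$. The second contributes a matrix of Frobenius norm $O(m^{10}\varepsilon+1/N)$. Therefore

$$\sum_Sw_S\sum_{\xi\in H}|U_S(\xi)|^2=O\Big(\frac{|H|\,m^{10}}N+\sqrt N\Big(m^{10}\varepsilon+\frac1N\Big)\Big)=o(1),$$

where we used $\varepsilon\sqrt N\le L^{-1/2}\le m^{-11}$. Since $\delta=o(1)$, the same sum with $\tilde U_S$ in place of $U_S$ is $o(1)$ as well.

By Lemma 4.3(iii), a central cut with label $(\xi,\zeta)$ has $|\tilde U_S(\xi)|\ge\frac12\,3^{-d}$. So the central cuts with $\xi$ heavy have weight $o(1)$. The same argument applies to $\zeta$. By Lemma 5.1, the central cuts whose labels have no heavy end have weight at least $\frac1{20}$.

*The test.* Let $M$ be the $0/1$ matrix of the edges with no heavy end, and write

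$$M(U,V)=\sum_{\xi,\zeta}M_{\xi\zeta}\,U(\xi)\overline{V(\zeta)}.$$

Each row and each column of $M$ has at most $D$ ones, and so

$$|M(U,V)|\le\min\Big(\|U\|_1\|V\|_1,\ \sqrt D\,\|U\|\,\|V\|_1,\ \sqrt D\,\|U\|_1\|V\|,\ D\,\|U\|\,\|V\|\Big).\tag{7}$$

First we evaluate the test on $\tilde U_S$ and $\tilde V_S$. The cuts with $\|\gamma\|_\infty>\sqrt m$ contribute $o(1)$ in total, by (1), (7), and Lemma 4.3(ii). For the other cuts, Lemma 4.3(iii) gives

$$M(\tilde U_S,\tilde V_S)=|\varphi(\langle\gamma,y_0\rangle)|^2\,M(F_{m\bar\gamma},F_{m^2\bar\gamma})+O(m^{-1/2}),$$

and the error term is present only on a family of weight $O(1)$. The main term is always nonnegative. It is at least $9^{-d}$ for a central cut whose label has no heavy end. Hence

$$\operatorname{Re}\sum_Sw_SM(\tilde U_S,\tilde V_S)\ge\tfrac1{20}\,9^{-d}-o(1).\tag{8}$$

Next, we pass to $U_S$ and $V_S$, using

$$M(U,V)-M(\tilde U,\tilde V)=M(U-\tilde U,\tilde V)+M(\tilde U,V-\tilde V)+M(U-\tilde U,V-\tilde V).$$

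By (7), Lemma 4.3(ii), and the Cauchy–Schwarz inequality, this changes the sum in (8) by $O(\delta\sqrt D+\delta^2D)$. Lemma 4.3(i) gives $\delta^2D\lesssim m^{-2}$. So (8) also holds for $\sum_Sw_SM(U_S,V_S)$.

Finally, $\sum_Sw_SU_SV_S^*=\Phi G_{AB}\Phi^*$, where $G_{AB}=(G(a_p,b_{p'}))_{p,p'\in P}$. By Lemma 4.1, one entry of $G_{AB}$ is $O(m^{10})$, and all the others are $O(m^{10}\varepsilon+1/N)$. By (6), the Frobenius norm of $\Phi G_{AB}\Phi^*$ is $O(m^{10}(\varepsilon+1/N))=O(m^{10}(NL)^{-1/2})$. The Frobenius norm of $M$ is at most $\sqrt E$. Thus

$$\Big|\sum_Sw_SM(U_S,V_S)\Big|=O\big(\sqrt E\cdot m^{10}(NL)^{-1/2}\big)=O(m^{-3}).$$

For large $m$ this contradicts the lower bound just obtained. Proposition 2.1 is proved. $\square$

**Remark 1.** The lower bound persists under the hypothesis of well-spread vectors used in [13]. For $n\ge d+2$, repeat each coordinate $r=\lfloor n/(d+2)\rfloor$ times, divide by $\sqrt r$, and pad with zeros. This places the point set isometrically in $\mathbf R^n$, and every difference $x$ of its points then satisfies $\|x\|_\infty=O(n^{-1/2})\|x\|$. So in the range of Corollary 1.3, the exponent of $\varepsilon$ in the target dimension cannot be lowered even for sets whose differences are, up to a constant factor, as well-spread as possible.

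**Remark 2.** The term $n\varepsilon^{-1/2}$ in Theorem 1.2 comes from the requirement $\delta^2D=o(1)$ together with $L\le\varepsilon^{-1/2}$. The term $n^{3/2}$ comes from $L\le\sqrt N$. Our argument does not decide whether Corollary 1.3 extends to $\frac23<\beta\le1$. It cannot extend further, since $K(n,\varepsilon)\le\binom n2$.
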